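# No Gap Is Needed: Polylogarithmic Regret and Policy Switches on Almost Every Reinforcement Learning Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in episodic Reinforcement Learning (RL) with function classes and model classes of bounded eluder dimension. Known logarithmic regret bounds in this setting need a uniform gap between optimal and suboptimal actions, and on continuous state spaces this gap is usually zero. We show that typical instances need no gap.

Take any MDP with $A$ actions and horizon $H$. Add to the reward of each action at each step an offset, drawn once from $[0,\sigma]$ and shared by all states. In the model-free setting, optimism then has expected regret $\mathrm{poly}(d,\log N,A,H,\log T)/\sigma$ with $O(dH\log T)$ policy switches, where $d$ is the eluder dimension and $N$ is a covering number. In the model-based setting the regret is again polylogarithmic in $T$, but its dependence on $H$ cannot be polynomial.

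In both settings the regret is polylogarithmic for almost every vector of offsets. The offsets with regret $T^\alpha$ form a set of Hausdorff codimension at least $2\alpha$, and this value is sharp. We also show that polylogarithmic regret requires $\Omega(\log T/\log\log T)$ switches.

## 1 Introduction

An RL agent must learn to act in an unknown environment while paying for its mistakes. When the state space is large, it relies on a class of functions that represents either the values or the transitions. If this class has small eluder dimension (Russo and Van Roy, 2013), optimistic algorithms have regret of order $\sqrt T$ over $T$ interactions (Wang et al., 2020; Ayoub et al., 2020).

This rate describes the hardest instances. Velegkas, Yang and Karbasi (2022) showed that the same assumptions give polylogarithmic regret and polylogarithmically many policy switches, provided that every suboptimal action in every state loses at least $\mathrm{gap}_{\min}>0$.

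That proviso excludes most continuous problems. Suppose that $Q^*$ is continuous on a connected state space, and that some action is optimal in one state but not in another. Its gap then takes arbitrarily small positive values, so $\mathrm{gap}_{\min}=0$. This leaves a basic question:

*With general function approximation, is logarithmic regret the exception or the rule?*

We prove that it is the rule. Starting from an arbitrary MDP, we shift the reward of action $a$ at step $h$ by a number $\xi_{h,a}\in[0,\sigma]$. These $HA$ numbers stay fixed throughout learning. They do not alter the transitions, and they need not create a gap: in simple examples $\mathrm{gap}_{\min}=0$ for every $\xi$.

In the model-free setting, the regret averaged over $\xi$ is nevertheless polylogarithmic in $T$ and polynomial in all other parameters, with $1/\sigma$ in place of $1/\mathrm{gap}_{\min}$. In the model-based setting we obtain polylogarithmic regret with a constant exponential in $H$, and prove that no polynomial constant is possible. Thus the two settings, which behave alike under a gap, separate without one. We also determine how large the set of hard instances can be at each regret exponent.

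### 1.1 Related Work

**Logarithmic regret bounds for RL.** Gap-dependent bounds are known for tabular MDPs (Simchowitz and Jamieson, 2019; Dann et al., 2021), linear function approximation (He et al., 2021; Zhang et al., 2026) and block MDPs (Foster et al., 2020). The closest work is Velegkas et al. (2022), whose two settings we adopt. Our regret decomposition uses the clipping idea of Simchowitz and Jamieson and the stopping argument of Dann et al. We use scale-sensitive disagreement regions as in Foster et al.

**Fast rates without a uniform gap.** These have been derived from margin conditions (Hu et al., 2021), coverage conditions (Liu et al., 2023) and stability conditions (Duan and Wainwright, 2024). We assume none of these.

**Smoothed and Bayesian analysis.** Our model follows smoothed analysis (Spielman and Teng, 2004). Random weights create a gap in finite optimization problems (Mulmuley et al., 1987; Beier and Vöcking, 2006). Logarithmic Bayes regret bounds for finitely many arms integrate the inverse of such a gap (Lai, 1987; Atsidakou et al., 2023). In our setting there may be no gap to integrate. Smoothed contextual bandits (Kannan et al., 2018; Raghavan et al., 2020) differ in that fresh noise is added to the contexts in every round.

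**RL with limited adaptivity complexity.** Switching cost in RL was studied by Bai et al. (2019). Kong et al. (2021) and Zhao et al. (2023) obtain polylogarithmic switching cost under bounded eluder dimension. Our algorithms combine lazy updates of this kind with confidence sets in the style of Jin et al. (2021) and a Scheffé tournament (Devroye and Lugosi, 2001). The contribution lies in the analysis.

## 2 Preliminaries

### 2.1 Notation

We write $z=(s,a)$, $\|g\|_Z^2=\sum_{z\in Z}g(z)^2$ and $\nu(u)=\int u\,d\nu$. Sets are identified with their indicators, and $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$. The letters $C,c$ denote positive absolute constants. Spaces are standard Borel and all functions are measurable. Our classes have finite covers at every scale, so suprema over them can be taken over countable subsets.

### 2.2 Episodic Markov Decision Processes

An MDP $M$ has states $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, horizon $H$, kernels $P_h$, deterministic rewards $r_h$ and a fixed initial state $s_1$. We write $P_hV(z)$ for the mean of $V$ under $P_h(\cdot|z)$. The values $Q_h^*,V_h^*,V_h^\pi$ are defined as usual, and $\pi^*$ is the optimal policy that breaks ties in a fixed order.

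In episode $k$ the learner chooses a deterministic Markov policy $\pi_k$ and visits $z_1^k,\dots,z_H^k$. We set $Z_h^k=(z_h^j)_{j<k}$, $T=KH\ge2$ and
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi_k}(s_1)\big).$$

Fix $\sigma\in(0,1]$ and assume $r_h\in[0,1-\sigma]$. For $\xi\in\Xi=[0,\sigma]^{H\times A}$, the MDP $M_\xi$ has the same transitions and the rewards $r_h(s,a)+\xi_{h,a}$. The learner is told $\xi$. Let $R_\xi(K)$ be its expected regret on $M_\xi$. Its **smoothed regret** is $\mathbb E_\xi R_\xi(K)$, with $\xi$ uniform on $\Xi$.

The signed gap of an action in $M_\xi$ is
$$m_h(s,a)=\max_{b\ne a}Q_h^*(s,b)-Q_h^*(s,a).$$
Its positive part is the usual suboptimality gap. Changing one offset by $t$ moves all values of $Q^*$ in the same direction, by at most $|t|$. Hence
$$|m_h^\xi-m_h^{\xi'}|\le\|\xi-\xi'\|_1.\tag{1}$$

### 2.3 Model-Free Assumption

**Assumption 2.1.** The learner knows a class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,H+1]$ such that $r_h+P_hV\in\mathcal F$ for all $h$ and all $V:\mathcal S\to[0,H]$.

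This is the assumption of Wang et al. (2020), and it holds for linear MDPs. Here $N$ denotes the size of a $T^{-2}$-cover $\mathcal C\subseteq\mathcal F$ in the supremum norm.

### 2.4 Model-Based Assumption

**Assumption 2.2.** The learner knows the rewards and, for each $h$, a class $\mathcal P_h$ of probability kernels that contains $P_h$.

This holds for linear mixture MDPs. The associated class $\mathcal F_h$ consists of the functions $(z,V)\mapsto P'V(z)$, where $P'\in\mathcal P_h$ and $V:\mathcal S\to[0,H]$. Here $N$ bounds the size of a $T^{-2}$-cover of each $\mathcal F_h$ by its own elements. We set $D(P',P'')(z)=\sup_V|P'V(z)-P''V(z)|$.

### 2.5 Complexity Measure: Eluder Dimension

A sequence $z_1,\dots,z_n$ is *$\varepsilon$-independent* for a class $\mathcal G$ if there are witnesses $g_i\in\mathcal G$ with
$$|g_i(z_i)|>\varepsilon,\qquad\sum_{j<i}g_i(z_j)^2\le\varepsilon^2.$$
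The eluder dimension $\dim_E(\mathcal F,\varepsilon)$ is the greatest length of a sequence that is $\varepsilon'$-independent for $\mathcal F-\mathcal F$, for some $\varepsilon'\ge\varepsilon$. We put
$$d=1+\dim_E(\mathcal F,T^{-4}),$$
taking the maximum over the classes $\mathcal F_h$ in the model-based setting.

The *error class* $\mathcal G_h$ is $\mathcal F-\mathcal F$ in the model-free setting and $\{D(P',P''):P',P''\in\mathcal P_h\}$ in the model-based setting. In both cases we add to it the constant functions with values in $[0,H]$. It has a $2T^{-2}$-cover whose log-cardinality is $O(\log(TN))$.

For $\varepsilon\ge T^{-4}$, an $\varepsilon$-independent sequence for $\mathcal G_h$ has length at most $d$. Indeed, a constant can witness only the first point. In the model-based case, we attach to each remaining point a function $V$ on which its two kernels differ by more than $\varepsilon$.

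### 2.6 Switching Cost

The switching cost $N_{\rm switch}$ is the number of $k<K$ with $\pi_k\ne\pi_{k+1}$.

## 3 Overview of the Algorithms and Main Results

Our regret bounds use only the following property.

**Definition 3.1.** For $\beta\ge4H^2\log(TN)$, define the width
$$w_h^k(z)=\sup\{|g(z)|:g\in\mathcal G_h,\ \|g\|^2_{Z_h^k}\le\beta\}.$$
An algorithm is *$\beta$-optimistic* if $\pi_k$ is greedy for estimates $Q_h^k$ and, on each $M_\xi$, with probability at least $1-1/T$,
$$Q_h^*\le Q_h^k\le r_h+\xi_h+P_hV_{h+1}^k+2w_h^k\qquad\text{for all }k,h.$$
Here $V_h^k=\max_aQ_h^k(\cdot,a)$ and $V_{H+1}^k=0$.

> **Algorithm 1 (Lazy Optimistic Value Iteration).** Set $\beta=CH^2\log(TN)$. For $k=1,\dots,K$:
> 1. Let $\tilde k$ be the episode of the last update. Update if $k=1$, or if some $h$ and $g\in\mathcal G_h$ satisfy $\|g\|^2_{Z_h^{\tilde k}}\le\beta/2$ and $\|g\|^2_{Z_h^k}>\beta$.
> 2. At an update, recompute $Q_H,\dots,Q_1$ with the estimator of Section 3.1 or 3.2.
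> 3. Act greedily for the current estimates.

### 3.1 Model-Free Setting

For $f'\in\mathcal F+\xi_{h+1}$, let $V_{f'}=\min\{H,\max_af'(\cdot,a)\}$, and let $[f']$ be the nearest element of $\mathcal C+\xi_{h+1}$. At step $H+1$ we use only $f'=[f']=0$. Let $\hat f_h[f']$ be the least-squares fit in $\mathcal C+\xi_h$ to the past targets $(r_h+\xi_h)(z_h^j)+V_{[f']}(s_{h+1}^j)$. Starting from $\mathcal V_{H+1}=\{0\}$, the estimator sets
$$\mathcal V_h=\{f\in\mathcal F+\xi_h:\ \|f-\hat f_h[f']\|^2_{Z_h^k}\le\beta/2\text{ for some }f'\in\mathcal V_{h+1}\}$$
and $Q_h=\min\{H,\sup_{f\in\mathcal V_h}f\}$.

**Theorem 3.2.** *Under Assumption 2.1, every $\beta$-optimistic algorithm satisfies*
$$\mathbb E_\xi R_\xi(K)\le\frac{CA^2H^3d^4\beta\log^6T}{\sigma}.$$
*Algorithm 1 is $\beta$-optimistic with $\beta=CH^2\log(TN)$, and it always has $N_{\rm switch}\le CdH\log T$.*

The regret bound also covers the algorithm of Kong et al. (2021), with its own larger $\beta$, whenever one class $\mathcal F$ satisfies Assumption 2.1 for all $M_\xi$. Proposition A.5 and Lemma A.8 of Velegkas et al. (2022) give the inequalities of Definition 3.1 for it. That algorithm need not know $\xi$ or $\sigma$.

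The next result shows that the factor $1/\sigma$, the logarithms and the eluder dimension are all needed.

**Theorem 3.3.** *There are families of MDPs with $H=3$ and $A=2$, satisfying both assumptions with $\log N=O(\log T)$, for which the following hold. Let $R$ be the largest smoothed regret of an algorithm over the family.*

*(a) For each $\sigma\le1/16$, there is a family with $d=O(\log T)$ on which $R\ge c/\sigma$ whenever $K\ge\sigma^{-2}$.*

*(b) For $\sigma=1/16$, there is a family with $d=O(\log T)$ on which $R\ge c\log K$. On some member, $\mathbb E N_{\rm switch}\ge c\log K/\log(R+2)-1$.*

*(c) For $\sigma=1/16$ and each $K\ge256$, there is a family, with no restriction on $d$, on which $R\ge cK^{1/4}$.*

### 3.2 Model-Based Setting

For each unordered pair $P',P''$ in the cover of $\mathcal P_h$, let $V_j$ attain $D(P',P'')(z_h^j)$, and put $y_j=V_j(s_{h+1}^j)$. Define
$$Y(P',P'')=\sum_{j<k}\Big[(P'V_j(z_h^j)-y_j)^2-(P''V_j(z_h^j)-y_j)^2\Big].$$
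The estimator picks $\hat P_h$ in the cover to minimize $\max_{P''}Y(\hat P_h,P'')$. It then sets
$$Q_h=\min\{H,\ r_h+\xi_h+\hat P_hV_{h+1}+b_h\},$$
where $b_h$ is the current width with $\beta/2$ in place of $\beta$.

**Theorem 3.4.** *Under Assumption 2.2, every $\beta$-optimistic algorithm satisfies*
$$\mathbb E_\xi R_\xi(K)\le\frac{CH(2A)^Hd^2\beta\log^4T}{\sigma}.$$
*Algorithm 1 is $\beta$-optimistic with $\beta=CH^2\log(TN)$, and it always has $N_{\rm switch}\le CdH\log T$.*

**Theorem 3.5.** *Under Assumption 2.2, no algorithm has smoothed regret bounded by a polynomial in $H$, $1/\sigma$ and $\log K$. This holds even for two actions and classes of two models.*

### 3.3 Individual Instances

The *regret exponent* of an algorithm at $\xi$ is
$$\alpha(\xi)=\limsup_{K\to\infty}\frac{\log(1+R_\xi(K))}{\log K},$$
where the algorithm is given $K$.

**Theorem 3.6.** *Suppose that either assumption holds, with $d$ and $\log N$ polylogarithmic in $T$. For Algorithm 1:*

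*(a) For almost every $\xi\in\Xi$, $R_\xi(K)$ is polylogarithmic in $K$.*

*(b) For every $\alpha\in(0,1/2]$, the set $\{\xi:\alpha(\xi)\ge\alpha\}$ has Hausdorff dimension at most $HA-2\alpha$.*

*The bound in (b) is sharp:*

*(c) For every $\alpha\in(0,1/2)$ there is a family satisfying these hypotheses such that, for every algorithm, this set has dimension at least $HA-2\alpha$ on some member.*

## 4 Proof Sketch of Main Results

Random offsets make near-ties rare, but this is not enough. Near-ties are also rare in the example behind Theorem 3.3(c). What we need is that the data collected by acting optimally already determines the values at the near-ties.

First suppose that the law of the state at step $h$ is fixed, and raise $\xi_{h,a}$ in steps of order $x$. The region where $a$ is optimal grows one slab at a time. The next slab consists of near-ties, and the earlier slabs supply data at no cost. If the earlier slabs fail to determine the values on many successive slabs, we can extract a long independent sequence. So the eluder argument can be run along the offset, just as it is usually run along time. Only about $d$ of the $\sigma/x$ slabs are hard (Lemma A.4).

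In an MDP the state law moves with the offset, because earlier decisions change. Treating each action sequence separately handles this at exponential cost, and gives Theorem 3.4.

For a polynomial bound, we show that Assumption 2.1 forces the transitions to have low approximate rank. A potential function on a convex cone then controls the sweep while the law moves (Lemmas A.6 and A.7). It follows that, for most offsets, all policies that use nearly optimal actions have state laws within a constant factor of each other, up to a negligible additive term (Lemma A.8). The range of an offset therefore splits into few intervals on which the fixed-law argument applies.

Finally, the learner misses some of the free data through its own mistakes. The missing amount is bounded by its regret, and the resulting term can be absorbed (Lemma A.1).

## 5 Conclusion

With finitely many actions and bounded eluder dimension, polylogarithmic regret and switching cost hold on almost every instance, with no gap. We have not optimized the polynomial in Theorem 3.2. In the model-based setting the right dependence on $H$ is superpolynomial and at most exponential, and determining it remains open.

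## A Proof of Theorem 3.2

Along a trajectory, let $\bar m_h=\max_{j\le h}m_j(z_j)$, with $\bar m_0=-\infty$. For $x>0$ and $u:\mathcal S\times\mathcal A\to[0,1]$, define
$$\nu_h^x(u)=\mathbb E^{\pi^*}[u(z_h);\ \bar m_h<-x],\qquad\partial_h^x(u)=\sup_\pi\mathbb E^\pi[u(z_h);\ |\bar m_h|\le x].$$
The supremum is over deterministic policies, which may depend on the history. The measure $\nu_h^x$ describes clearly optimal play, and $\partial_h^x$ describes play through near-ties.

At a given step $h$ and scale $\varepsilon\ge T^{-4}$, put $u_g=\min\{1,g^2/\varepsilon^2\}$ and
$$\mathrm{Dis}(\nu,\gamma)=\{z:\ |g(z)|>\varepsilon\text{ for some }g\in\mathcal G_h\text{ with }\nu(u_g)<\gamma\}.$$
This set shrinks as $\nu$ grows. The central quantity is
$$\Gamma_h(x,\varepsilon,\gamma)=\min\big\{1,\ \gamma^{-1}\,\partial_h^x\big(\mathrm{Dis}(\nu_h^x,\gamma)\big)\big\}.$$

Let $\mathcal E$ and $\mathcal D$ be the sets of powers of two in $[T^{-1/2}/2,\,2H]$ and $[1/T,\,2]$, respectively. Define
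$$\mathfrak C_K(\xi)=\sum_{h=1}^H\sum_{\varepsilon\in\mathcal E}\sum_{\gamma\in\mathcal D}\frac{\Gamma_h(8H\varepsilon,\varepsilon,\gamma)}{\varepsilon}.$$
It is nondecreasing in $K$. Let $\ell=O(\log T)$ bound $|\mathcal E|$, $|\mathcal D|$ and $1+\log K$.

Since $\mathcal G_h$ contains the constants, $T^{-1/2}\le w_h^k\le2H$. Each width therefore lies in $(\varepsilon,2\varepsilon]$ for some $\varepsilon\in\mathcal E$.

**Lemma A.1.** *In either setting, a $\beta$-optimistic algorithm has $R_\xi(K)\le2+Cd\beta\ell^2\,\mathfrak C_K(\xi)$ for every $\xi$.*

**Lemma A.2.** *Under Assumption 2.1, if $T\ge4d^2$, $x\ge H/T$ and $\gamma\ge1/T$, then*
$$\mathbb E_\xi\Gamma_h(x,\varepsilon,\gamma)\le CA^2Hd^3\log^2T\cdot x/\sigma.$$

**Lemma A.3.** *In either setting, Algorithm 1 is $\beta$-optimistic and has $N_{\rm switch}\le128dH\ell$.*

*Proof of Theorem 3.2.* If $T<4d^2$, the regret bound follows from $\mathrm{Regret}(K)\le T$. Otherwise Lemma A.2 gives $\mathbb E_\xi\mathfrak C_K\le CA^2H^3d^3\log^4T/\sigma$. Now apply Lemmas A.1 and A.3. ∎

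### A.1 Supporting Lemmas: Theorem 3.2

We begin with the eluder argument for a growing measure.

**Lemma A.4.** *For finite measures $\delta_1,\dots,\delta_n$ on $\mathcal S\times\mathcal A$ and $\gamma>0$,*
$$\sum_i\min\Big\{\gamma,\ \delta_i\Big(\mathrm{Dis}\Big(\sum_{j<i}\delta_j,\gamma\Big)\Big)\Big\}\le8d\gamma.$$
*Moreover, $\nu(\mathrm{Dis}(\nu,\gamma))\le8d\gamma$ for every finite measure $\nu$.*

*Proof.* Restrict $\delta_i$ to its disagreement set, and scale it down if its mass exceeds $\gamma$. Call the result $\delta_i'$. Suppose that the total mass $b$ of these measures exceeds $8d\gamma$.

Draw $2d+1$ independent pairs $(i_p,z_p)$ from the law $\delta_i'(dz)/b$. Let $g_p$ witness that $z_p$ lies in its disagreement set. For $q\ne p$,
$$\mathbb E\big[u_{g_p}(z_q)\mathbf 1\{i_q\le i_p\}\,\big|\,i_p,z_p\big]\le2\gamma/b,$$
because the indices below $i_p$ contribute at most $\gamma/b$, and so does $i_p$ itself.

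Call $p$ good if $\sum_{q\ne p:\,i_q\le i_p}u_{g_p}(z_q)<1$. By Markov's inequality, this has probability at least $1/2$. Some outcome therefore has $d+1$ good points. Ordered by $i_p$, they form an $\varepsilon$-independent sequence, which is impossible.

For the second claim, split $\nu$ into equal multiples of itself, each of mass at most $\gamma$. ∎

Taking point masses and $\gamma=2\beta/\varepsilon^2\ge1$ gives, for $\varepsilon\in\mathcal E$,
$$\#\{k:w_h^k(z_h^k)>\varepsilon\}\le16d\beta/\varepsilon^2.\tag{2}$$

*Proof of Lemma A.1.* Let $\Delta_k$ be the suboptimality of $\pi_k$, and let $R=\sum_k\Delta_k$.

**Concentration.** A variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. By Ville's inequality, adapted variables $X_j\in[0,1]$ satisfy, with probability at least $1-\delta$ and for all $k$,
$$\sum_{j\le k}\mathbb E[X_j\mid\text{past}]\le2\sum_{j\le k}X_j+2\log(1/\delta).$$
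Apply this to $\mathbf 1\{w_h^j(z_h^j)>\varepsilon\}$ and to $u_g(z_h^j)$, for all $h$, all $\varepsilon\in\mathcal E$ and all $g$ in a cover of $\mathcal G_h$. The map $g\mapsto u_g$ is $2/\varepsilon$-Lipschitz, so rounding to the cover changes each sum by $O(1)$. Also $\log(TN)\le\beta/\varepsilon^2$. With probability at least $1-1/T$, we obtain from (2) that
$$\sum_k\mathbb P^{\pi_k}(w_h^k(z_h)>\varepsilon)\le Cd\beta/\varepsilon^2,\tag{3}$$
and also that
$$\sum_{j<k}\mathbb E^{\pi_j}u_g(z_h)\le C\beta/\varepsilon^2\quad\text{whenever }\|g\|_{Z_h^k}^2\le\beta.\tag{4}$$
We work on this event and on the event of Definition 3.1. Their failure adds at most 2 to the expected regret.

**Decomposition.** For every $h$ and $s$, optimism gives
$$\mathbb E^{\pi_k}\Big[\sum_{j\ge h}m_j(z_j)^+\Big|s_h=s\Big]=(V_h^*-V_h^{\pi_k})(s)\le2\,\mathbb E^{\pi_k}\Big[\sum_{j\ge h}w_j^k(z_j)\Big|s_h=s\Big].$$
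Applying this at the first suboptimal action yields
$$\Delta_k\le2\sum_h\mathbb E^{\pi_k}[w_h^k(z_h);\ \bar m_h>0].$$
The terms with $w_h^k<\bar m_h/(4H)$ contribute at most $\mathbb E^{\pi_k}\bar m_H^+/2\le\Delta_k/2$. Sorting the other terms by their width gives
$$R\le8\sum_{h,\varepsilon}\varepsilon\,n_h(\varepsilon),\qquad n_h(\varepsilon)=\sum_k\mathbb P^{\pi_k}\big(w_h^k(z_h)>\varepsilon,\ |\bar m_h|\le8H\varepsilon\big).\tag{5}$$

**Missing data.** Fix $h$ and $\varepsilon$, and let $x=8H\varepsilon$. Couple $\pi_j$ and $\pi^*$ until their actions differ. If the optimal trajectory has $\bar m_h<-x$, then either the two agree through step $h$, or $\pi_j$ takes an action with gap above $x$. Hence
$$\nu_h^x(u)\le\mathbb E^{\pi_j}u(z_h)+\Delta_j/x.$$
Sum over $j<k$, and use (4) and $\nu_h^x(u)\le1$. Every $g$ with $\|g\|_{Z_h^k}^2\le\beta$ then satisfies
$$\nu_h^x(u_g)<\gamma_k:=\frac{C\beta/\varepsilon^2+R/x}{k}.$$
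Thus $\{w_h^k>\varepsilon\}\subseteq\mathrm{Dis}(\nu_h^x,\gamma_k)$, and $\gamma_k\ge1/T$.

**Absorption.** Let $\bar\Gamma=\max_{\gamma\in\mathcal D}\Gamma_h(x,\varepsilon,\gamma)$. If $\bar\Gamma>1/(4\ell^2)$, then (3) gives $\varepsilon n_h(\varepsilon)\le Cd\beta\ell^2\bar\Gamma/\varepsilon$.

Otherwise the truncation at 1 in $\Gamma_h$ is inactive. The set $\mathrm{Dis}(\nu_h^x,\gamma)$ is constant for $\gamma\ge2$. Rounding $\min\{\gamma_k,2\}$ up to $\mathcal D$ therefore gives $\partial_h^x(\mathrm{Dis}(\nu_h^x,\gamma_k))\le2\gamma_k\bar\Gamma$. Hence
$$\varepsilon n_h(\varepsilon)\le2\varepsilon\bar\Gamma\sum_k\gamma_k\le\frac{C\beta\ell\bar\Gamma}{\varepsilon}+\frac R{16H\ell}.$$
There are at most $H\ell$ pairs $(h,\varepsilon)$, so (5) gives $R\le Cd\beta\ell^2\mathfrak C_K+R/2$. ∎

We turn to averages over the offsets.

**Lemma A.5.** *Let $v$ be a nonzero vector with nonnegative entries. Suppose that $\Phi:\Xi\to[0,\infty)$ sums to at most $S$ along every arithmetic progression in $\Xi$ with step $v$. Then $\mathbb E_\xi\Phi\le S\|v\|_1/\sigma$.*

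*Proof.* The maximal progressions partition $\Xi$. Their starting points form the set $\{\xi\in\Xi:\xi-v\notin\Xi\}$, which has probability at most $\|v\|_1/\sigma$. Integrate over this set. ∎

The next lemma uses the Koszul–Vinberg characteristic function of a cone (see Güler, 1996) as a potential.

**Lemma A.6.** *Let $(X_{ij})$, for $1\le i\le n$ and $0\le j\le n$, be a matrix of rank at most $r$ with positive entries. Suppose that its rows are nondecreasing and that $X_{in}\le BX_{i0}$ for all $i$. Then $\prod_iX_{ii}/X_{i,i-1}\le B^r$.*

*Proof.* We may assume that the rank is exactly $r$. Write $X_{ij}=\langle p_i,q_j\rangle$, where the $p_i$ span $\mathbb R^r$. Let $\mathcal K$ be the convex cone they generate. On $\mathcal K\setminus\{0\}$, the form $\langle\cdot,q_j\rangle$ is positive and nondecreasing in $j$. Thus
$$\Psi_j=\int_{\mathcal K}e^{-\langle p,q_j\rangle}dp\in(0,\infty).$$

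Fix $i$. A line parallel to $p_i$ that meets $\mathcal K$ does so in a ray $\{p(y)+tp_i:t\ge0\}$, where $y\in p_i^\perp$ indexes the line and $p(y)\in\mathcal K$. Integrating over $t$ gives
$$X_{ij}\Psi_j=\|p_i\|_2\int e^{-\langle p(y),q_j\rangle}dy.$$
The right side is nonincreasing in $j$, so $X_{ii}/X_{i,i-1}\le\Psi_{i-1}/\Psi_i$.

The product of these bounds is $\Psi_0/\Psi_n$. Since $\langle p,q_n\rangle\le B\langle p,q_0\rangle$ on $\mathcal K$, rescaling gives $\Psi_n\ge B^{-r}\Psi_0$. ∎

Let $\mu_h$ be the law of $s_h$ under $\pi^*$, and put $\lambda=T^{-2}$. For $x>0$, define measures on $\mathcal S\times\mathcal A$ by
$$I_{h,a}(u)=\mu_h\big(u(\cdot,a)\mathbf 1\{m_h(\cdot,a)<-x\}\big),\qquad J_{h,a}(u)=\mu_h\big(u(\cdot,a)\mathbf 1\{|m_h(\cdot,a)|\le x\}\big).$$
Let $I_h$ and $J_h$ be their sums over $a$. With $W$ ranging over functions $\mathcal S\to[0,1]$, set
$$\rho_{h,a}^x=\sup_W\frac{J_{h,a}(P_hW)}{\lambda+I_{h,a}(P_hW)},\qquad\rho^x=\sum_{h,a}\rho_{h,a}^x.$$

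**Lemma A.7.** *Under Assumption 2.1, if $T\ge4d^2$ and $x\ge1/T$, then $\mathbb E_\xi\min\{1,\rho^x\}\le\Lambda x/\sigma$, where $\Lambda=9AHd^2\log(4T^2)$.*

*Proof.* **Approximate rank.** Let $\zeta=T^{-4}$. We claim that, for any $h$ and any finite family $W_i:\mathcal S\to[0,1]$, there are at most $d-1$ members $W^{(l)}$ and coefficients $|c_{il}|\le1$ with
$$\Big\|P_hW_i-\sum_lc_{il}P_hW^{(l)}\Big\|_\infty\le d\zeta.\tag{6}$$

Take a maximal $\zeta$-independent sequence $Z$ for $\mathcal F-\mathcal F$. It has at most $d-1$ points. By maximality, any $g\in\mathcal F-\mathcal F$ that vanishes on $Z$ has $\|g\|_\infty\le\zeta$.

Among the vectors $(P_hW_i)|_Z$, choose a basis of their span with maximal volume. This is a barycentric spanner (Awerbuch and Kleinberg, 2008): by Cramer's rule, every vector of the family has coordinates $|c_{il}|\le1$ in it. The function $W=(W_i-\sum_lc_{il}W^{(l)})/d$ has $|W|\le1$. Hence
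$$P_hW=(r_h+P_hW^+)-(r_h+P_hW^-)\in\mathcal F-\mathcal F.$$
This function vanishes on $Z$, which proves (6).

**The sweep.** Fix $h$, $a$ and all offsets except $t=\xi_{h,a}$. Then $m_h(s,a)=\psi(s)-t$, where $\psi$ does not depend on $t$. Let $t_1<\dots<t_n$ be a progression in $[0,\sigma]$ with step $3x$, so $n\le T$. The slabs $E_j=\{|\psi-t_j|\le x\}$ are disjoint, and $E_j\subseteq\{\psi-t_i<-x\}$ for $j<i$.

Let $\mu^{(i)}$ and $\rho_i$ be the values of $\mu_h$ and $\rho_{h,a}^x$ at $t_i$. Choose $W_i$ attaining at least half of the supremum $\rho_i$, and put
$$G_{ij}=\mu^{(i)}\big(\mathbf 1_{E_j}P_hW_i(\cdot,a)\big).$$
Then $\sum_jG_{ij}\le1$ and $\rho_i\le2G_{ii}/(\lambda+\sum_{j<i}G_{ij})$.

Apply (6) at step $h$ to the $W_i$. Apply it again at step $h-1$ to the functions $U_{jl}=\mathbf 1_{E_j}P_hW^{(l)}(\cdot,a)$, obtaining members $U^{(p)}$ and coefficients $c'_{jl,p}$. Since $\mu^{(i)}(U)$ is an average of $P_{h-1}U$, the matrix
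$$\tilde G_{ij}=\sum_{l,p}\big[c_{il}\,\mu^{(i)}(U^{(p)})\big]\,c'_{jl,p}$$
is within $d^2\zeta$ of $G$ in every entry. Its rank is at most $(d-1)^2$. For $h=1$ the state law is fixed, and the first application suffices.

Define
$$X_{ij}=\frac\lambda2+\sum_{j'\le j}(\tilde G_{ij'}+d^2\zeta).$$
This matrix has rank at most $d^2$ and nondecreasing rows. Since $2nd^2\zeta\le\lambda/2$, we have
$$X_{i,i-1}\le\lambda+\sum_{j<i}G_{ij},\qquad X_{ii}-X_{i,i-1}\ge G_{ii},\qquad X_{in}\le2.$$
Lemma A.6 gives $\sum_i\log(1+\rho_i/2)\le d^2\log(4T^2)$. Now use $\min\{1,\rho\}\le3\log(1+\rho/2)$, apply Lemma A.5, and sum over $h$ and $a$. ∎

**Lemma A.8.** *Suppose that $\rho^x\le1/4$. Then the following hold for every $h$ and all functions $u,W$ with values in $[0,1]$.*

*(i) $\partial_h^x(u)\le2\rho^x\big(I_h(u)+H\lambda\big)+2J_h(u)$.*

*(ii) $I_h(u)\le2\nu_h^x(u)+H\lambda$.*

*(iii) If $\pi$ uses only actions with signed gap at most $x$, then its state law satisfies $\mu_h^\pi(W)\le2\mu_h(W)+H\lambda$ and $\mu_h(W)\le2\mu_h^\pi(W)+H\lambda$.*

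*Proof.* Let $B_h(W)=\sup_\pi\mathbb E^\pi[W(s_h);|\bar m_{h-1}|\le x]$. Then $B_1=0$ and $B_{h+1}(W)=\partial_h^x(P_hW)$.

The event $|\bar m_h|\le x$ can occur in two ways. Either $|\bar m_{h-1}|\le x$ and $m_h\le x$, or $\bar m_{h-1}<-x$ and $|m_h|\le x$. In the second case the trajectory follows $\pi^*$ before step $h$. With $\hat u(s)=\max\{u(s,a):m_h(s,a)\le x\}$, this gives
$$\partial_h^x(u)\le B_h(\hat u)+J_h(u),\qquad\mu_h(\hat u)\le I_h(u)+J_h(u).\tag{7}$$

Put $\rho_h=\sum_a\rho_{h,a}^x$ and $c_h=\prod_{j<h}(1+\rho_j)-1$. We show by induction that $B_h(W)\le c_h(\mu_h(W)+(h-1)\lambda)$ for all $W$. Let $y=\mu_{h+1}(W)$. Then $I_h(P_hW)\le y$ and $J_h(P_hW)\le\rho_h(y+\lambda)$. By (7),
$$B_{h+1}(W)\le c_h\big(y+\rho_h(y+\lambda)+(h-1)\lambda\big)+\rho_h(y+\lambda)\le c_{h+1}(y+h\lambda).$$
Since $c_h\le e^{\rho^x}-1\le2\rho^x$, we obtain
$$B_h(W)\le2\rho^x(\mu_h(W)+H\lambda)\le\tfrac12(\mu_h(W)+H\lambda).\tag{8}$$
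Together with (7), this proves (i).

Let $\mu_h^\circ(W)=\mathbb E^{\pi^*}[W(s_h);\bar m_{h-1}<-x]$. If an action has signed gap below $-x$, all other actions in that state have signed gap above $x$. So any policy as in (iii), including $\pi^*$, satisfies $\mu_h^\circ\le\mu_h^\pi\le\mu_h^\circ+B_h$.

With (8), this gives (iii) and $\mu_h(W)\le2\mu_h^\circ(W)+H\lambda$. Taking $W=\sum_au(\cdot,a)\mathbf 1\{m_h(\cdot,a)<-x\}$ in the last inequality gives (ii). ∎

*Proof of Lemma A.2.* **Reduction to one step.** Define
$$\Phi_{h,a}=\min\big\{1,\ \gamma^{-1}J_{h,a}\big(\mathrm{Dis}(I_{h,a},3\gamma)\big)\big\}.$$
Note that $H\lambda\le\gamma$ and $H\lambda/\gamma\le x$. We claim that
$$\Gamma_h(x,\varepsilon,\gamma)\le50d\min\{1,\rho^x\}+2\sum_a\Phi_{h,a}.\tag{9}$$
This is trivial if $\rho^x>1/4$. Otherwise Lemma A.8(ii) gives $\mathrm{Dis}(\nu_h^x,\gamma)\subseteq E:=\mathrm{Dis}(I_h,3\gamma)$. Lemma A.4 gives $I_h(E)\le24d\gamma$. Also $E\subseteq\mathrm{Dis}(I_{h,a},3\gamma)$ for each $a$. So (9) follows from Lemma A.8(i).

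**Stable intervals.** Fix all offsets except $t=\xi_{h,a}$. Call an interval $U\subseteq[0,\sigma]$ of length $\eta$ *stable* if $\rho^\eta\le1/4$ at some $t_0\in U$. We show that such an interval satisfies
$$\int_U\Phi_{h,a}\,dt\le Cdx.\tag{10}$$

By (1), the optimal policy at any $t\in U$ uses only actions whose signed gap at $t_0$ is at most $\eta$. Define $\tilde I$ and $\tilde J$ like $I_{h,a}$ and $J_{h,a}$ at $t$, but with the state law frozen at $t_0$. Lemma A.8(iii), applied at $t_0$ with $\eta$ in place of $x$, gives
$$\tilde I(u)\le2I_{h,a}(u)+H\lambda,\qquad J_{h,a}(u)\le2\tilde J(u)+H\lambda.$$
Consequently,
$$\Phi_{h,a}\le\frac2\gamma\min\big\{7\gamma,\ \tilde J\big(\mathrm{Dis}(\tilde I,7\gamma)\big)\big\}+x.$$
Along a progression in $U$ with step $3x$, each $\tilde I$ dominates the sum of the earlier measures $\tilde J$. By Lemma A.4, the first term on the right sums to at most $112d$. Integrating over the starting point proves (10).

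**Few intervals suffice.** Start from $[0,\sigma]$ and repeatedly bisect every unstable interval of length at least $2x$. Each final piece is stable or shorter than $2x$, so it satisfies (10).

An unstable interval of length $\eta$ lies inside $\{t:\rho^\eta>1/4\}$. By Lemma A.7, the length of this set, averaged over the other offsets, is at most $4\Lambda\eta$. So the expected number of unstable dyadic intervals of each length is at most $4\Lambda$. There are $O(\log T)$ lengths, and each bisection adds one piece. Hence
$$\mathbb E_\xi\Phi_{h,a}\le Cd\Lambda\log T\cdot x/\sigma.$$
Substitute this bound and Lemma A.7 into (9). ∎

*Proof of Lemma A.3.* **Estimation.** Suppose that, given the past, $y_j$ lies in an interval of length $H$ and has mean $\bar y_j$. Let $p_j,q_j$ be predictable, with $|p_j-q_j|\le H+1$ and $|q_j-\bar y_j|\le T^{-2}$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-\delta$ all partial sums satisfy
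$$2\sum(p_j-q_j)(y_j-\bar y_j)\le\tfrac12\sum(p_j-q_j)^2+H^2\log(1/\delta).$$
Take $\delta=1/(HN^2T)$ and $\beta_1=H^2\log(1/\delta)+2$. Expanding the squares gives, for sums of at most $K$ terms,
$$\sum\big[(p_j-y_j)^2-(q_j-y_j)^2\big]\ge\tfrac12\sum(p_j-q_j)^2-\beta_1.\tag{11}$$
We use (11) for at most $HN^2$ sequences, so the failure probability is at most $1/T$.

Consider an update, and let $b_h$ be the width at radius $\beta/2$. The update rule ensures that $b_h\le w_h^k$ until the next update. It therefore suffices to verify Definition 3.1 with $b_h$ in place of $w_h^k$.

**Model-free optimism.** Write $\mathcal Tf'=r_h+\xi_h+P_hV_{f'}\in\mathcal F+\xi_h$. For each target $[f']$, apply (11) with $p$ any element of the cover and $q$ the element nearest to $\mathcal T[f']$. The least-squares fit then satisfies $\|\hat f_h[f']-q\|_{Z_h^k}^2\le2\beta_1$. Since $\|q-\mathcal Tf'\|_\infty\le2T^{-2}$, we get
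$$\|\hat f_h[f']-\mathcal Tf'\|_{Z_h^k}^2\le\beta/2\qquad\text{for all }f'.$$
By backward induction, $Q_h^*\in\mathcal V_h$. Each $f\in\mathcal V_h$ satisfies $f\le\mathcal Tf'+2b_h$ for some $f'\in\mathcal V_{h+1}$, and $V_{f'}\le V_{h+1}$. These facts give both inequalities.

**Model-based optimism.** Let $\bar P$ be the element of the cover nearest to $P_h$. By (11),
$$Y(P',\bar P)\ge\tfrac12\|D(P',\bar P)\|_{Z_h^k}^2-\beta_1$$
for all $P'$ in the cover. Since $Y$ is antisymmetric, $\max_{P''}Y(\bar P,P'')\le\beta_1$. Hence $Y(\hat P_h,\bar P)\le\beta_1$, and so $\|D(\hat P_h,P_h)\|_{Z_h^k}^2\le\beta/2$. It follows that $|\hat P_hV-P_hV|\le b_h$ for all $V$. Backward induction gives both inequalities.

**Switches.** If $(h,g)$ triggers an update at $k$, then $w_h^j\ge|g|$ for $\tilde k\le j<k$. Thus $\sum_{\tilde k\le j<k}w_h^j(z_h^j)^2>\beta/2$. By (2), the same sum over all episodes is at most $64d\beta\ell$. So each step $h$ triggers at most $128d\ell$ updates. ∎

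## B Proof of Theorem 3.4

**Lemma B.1.** *In either setting, $\mathbb E_\xi\Gamma_h(x,\varepsilon,\gamma)\le24d(2A)^hx/\sigma$ for all $x,\gamma>0$.*

*Proof of Theorem 3.4.* Lemma B.1 gives $\mathbb E_\xi\mathfrak C_K\le CH(2A)^Hd\ell^2/\sigma$. Now apply Lemmas A.1 and A.3. ∎

### B.1 Supporting Lemmas: Theorem 3.4

*Proof of Lemma B.1.* For $\mathbf a\in\mathcal A^h$, let $\mathbb E^{\mathbf a}$ denote expectation when this fixed action sequence is played. This trajectory law does not depend on $\xi$. Put $\delta^{\mathbf a}(u)=\mathbb E^{\mathbf a}[u(z_h);|\bar m_h|\le x]$. Splitting trajectories by their actions gives
$$\partial_h^x\le\sum_{\mathbf a}\delta^{\mathbf a},\qquad\nu_h^x(u)=\sum_{\mathbf a}\mathbb E^{\mathbf a}[u(z_h);\bar m_h<-x].\tag{12}$$
Hence $\Gamma_h\le\sum_{\mathbf a}\Phi^{\mathbf a}$, where $\Phi^{\mathbf a}=\min\{1,\gamma^{-1}\delta^{\mathbf a}(\mathrm{Dis}(\nu_h^x,\gamma))\}$.

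Fix $\mathbf a$. Let $v_{j,a_j}=2^{h-j}$ for $j\le h$, and let all other entries of $v$ be zero. For $t\ge0$, moving from $\xi$ to $\xi+tv$ raises $Q_j^*(s,a_j)$ by at least $t2^{h-j}$. It raises every other $Q_j^*(s,b)$ by at most $t(2^{h-j}-1)$. So $\bar m_h$ drops by at least $t$ on every trajectory with actions $\mathbf a$.

Along a progression with step $3xv$, the events $\{|\bar m_h|\le x\}$ are therefore disjoint. Each lies in $\{\bar m_h<-x\}$ at all later points. Thus $\nu_h^x$ dominates the sum of the earlier measures $\delta^{\mathbf a}$, and Lemma A.4 shows that $\Phi^{\mathbf a}$ sums to at most $8d$. Lemma A.5 gives $\mathbb E_\xi\Phi^{\mathbf a}\le24d\,2^hx/\sigma$. Sum over $\mathbf a$. ∎

## C Proof of Theorem 3.6(a) and (b)

In this appendix, implied constants may depend on $H$, $A$ and $\sigma$.

**(a)** By Lemma B.1, $\mathbb E_\xi\mathfrak C_{2^n}\le\mathrm{poly}(n)$. Markov's inequality and the Borel–Cantelli lemma give $\mathfrak C_{2^n}(\xi)\le n^2\mathrm{poly}(n)$ for almost every $\xi$ and all large $n$. Since $\mathfrak C_K$ is nondecreasing, Lemma A.1 completes the proof.

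**(b)** Fix $0<\alpha''<\alpha'<\alpha$, and suppose that $\alpha(\xi)\ge\alpha$. By Lemma A.1 and the monotonicity of $\mathfrak C_K$, for infinitely many $K=2^n$ the point $\xi$ lies in one of the $O(n^2)$ sets
$$U=\{\Gamma_h(x,\varepsilon,\gamma)\ge\varepsilon K^{\alpha'}\},\qquad h\le H,\quad\varepsilon\in\mathcal E,\quad\gamma\in\mathcal D,\quad x=8H\varepsilon.$$

If $\xi\in U$ and $\|\xi'-\xi\|_1\le x$, then (1) and (12) show that $\Gamma_h(2x,\varepsilon,\gamma)\ge\varepsilon K^{\alpha'}$ at $\xi'$. By Lemma B.1 and Markov's inequality, the $x$-neighbourhood of $U$ in $\Xi$ has volume $O(dK^{-\alpha'})$.

Partition $\Xi$ into equal cubes with side $\Theta(\varepsilon)$ and $\ell_1$-diameter at most $x$. Only $O(dK^{-\alpha'}\varepsilon^{-HA})$ of them meet $U$. The sum of their diameters raised to the power $HA-2\alpha''$ is
$$O(dK^{-\alpha'}\varepsilon^{-2\alpha''})=O(dK^{\alpha''-\alpha'}),$$
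because $\varepsilon\ge T^{-1/2}/2$.

This is summable over all the sets $U$ and all $n$. For every $n_0$, the cubes with $n\ge n_0$ cover $\{\alpha(\xi)\ge\alpha\}$. So this set has dimension at most $HA-2\alpha''$. Let $\alpha''\uparrow\alpha$. ∎

## D Proofs of the Lower Bounds

We use Le Cam's two-point method in the following form.

**Lemma D.1.** *Suppose that the suboptimalities of every policy in two MDPs add up to at least $\Delta$. If the KL divergence between the two laws of the interaction is at most $1/2$, then the two expected regrets add up to at least $K\Delta/2$.*

*Proof.* By Pinsker's inequality, the minimum of the two laws has mass at least $1/2$. On every history, the two regrets add up to at least $K\Delta$. ∎

We bound divergences by the chain rule and the inequality $\mathrm{kl}(p,p')\le6(p-p')^2$ for $p,p'\in[1/4,3/4]$.

**A three-step family.** From $s_1$, both actions pay 0 and lead to a state $s\in[0,1]$ with law $\kappa$. At $s$:

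- action 0 pays $s/2$ and leads to an absorbing state with reward 0;
- action 1 pays 0 and leads, with probability $p(s)$, to an absorbing state with reward $1/2$, and otherwise to the one with reward 0.

With $t=\xi_{2,1}-\xi_{2,0}$, the advantage of action 1 at $s$ is $(p(s)+2t-s)/2$.

The subfamily $p\equiv\theta\in[1/4,3/4]$ consists of linear MDPs with six common features, and it is also a linear mixture model. It therefore satisfies both assumptions with $d,\log N=O(\log T)$. For uniform $\kappa$ and $\sigma=1/16$, it has $\mathrm{gap}_{\min}=0$ for every $\theta$ and $\xi$.

*Proof of Theorem 3.3.* **(a)** Let $s=1/2$ surely, and let $\theta=1/2\pm4\sigma$. The advantage is at least $\sigma$ in the plus model and at most $-\sigma$ in the minus model. Fix $\xi$, and let $R_\pm$ be the expected regrets. The divergence is at most $C\sigma^2\cdot R_-/\sigma$. So either $R_-\ge c/\sigma$, or $R_-+R_+\ge K\sigma/2$ by Lemma D.1. Average over $\xi$.

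**(b)** Let $\kappa$ be uniform, draw $\theta$ uniformly from $[1/4,3/4]$, and put $y=\theta+2t$. Let $\hat y_k$ be the measure of the set of $s$ on which $\pi_k$ plays action 1. The regret of episode $k$ is at least $(\hat y_k-y)^2/4$.

Given $\xi$ and all other randomness, $\hat y_k$ is a function of $k$ Bernoulli$(\theta)$ bits. We use the bound $\sum_{e\in\{0,1\}^k}\sup_\theta\mathbb P_\theta(e)\le2\sqrt k$, which follows from the Krichevsky–Trofimov estimate in Willems et al. (1995). The prior has density 2, so
$$\mathbb P(|\hat y_k-y|\le\omega)\le8\omega\sqrt k.\tag{13}$$
Taking $\omega=1/(16\sqrt k)$ shows that episode $k$ has expected regret at least $c/k$. Thus $R\ge c\log K$.

Let $b=\lceil2^{15}R\rceil+2$. For each $i\ge0$ with $2b^i\le K$, some $k_i\in(b^i,2b^i]$ has $\mathbb E(\hat y_{k_i}-y)^2\le4R/b^i$. Put $\omega=4\sqrt{R/b^{i+1}}$. By Markov's inequality, $\hat y_{k_{i+1}}$ is within $\omega$ of $y$ with probability at least $3/4$. By (13), $\hat y_{k_i}$ is within $\omega$ of $y$ with probability at most $1/4$.

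So the policy changes between $k_i$ and $k_{i+1}$ with probability at least $1/2$. The expected number of switches, averaged over $\theta$, is at least $\frac12\lfloor\log_b(K/2)\rfloor$.

**(c)** Let $\kappa$ be uniform and $\varepsilon=1/\lfloor K^{1/4}\rfloor$. Let $p_\theta(s)=1/2+\varepsilon\mathbf 1\{s>\theta\}$, where $\theta$ ranges over the multiples of $\varepsilon/4$ in $[0,1]$. There are $O(K^{1/4})$ models, each a linear MDP of constant dimension. So both assumptions hold with $\log N=O(\log T)$.

Fix $\xi$, and let $R_\theta$ be the expected regret in model $\theta$. Put $y=1/2+2t$, and choose $\theta\in[y+\varepsilon/4,y+\varepsilon/2)$. In model 1, playing action 1 at any $s>\theta$ costs at least $\varepsilon/8$. The divergence from model 1 to model $\theta$ is therefore at most $C\varepsilon R_1$.

In model $\theta$, action 1 has advantage at least $\varepsilon/8$ on $(\theta,\theta+\varepsilon/4]$. By Lemma D.1, either $R_1\ge c/\varepsilon$ or $R_1+R_\theta\ge K\varepsilon^2/64$. In both cases
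$$R_1+\varepsilon\sum_{\theta'}R_{\theta'}\ge c/\varepsilon.$$
The weights on the left add up to at most 6. Average over $\xi$. ∎

*Proof of Theorem 3.6(c).* Take $\sigma=1/16$ and $p\equiv\theta$. Let $\kappa$ be the natural measure on the two-branch Cantor set in $[3/8,5/8]$ with contraction ratio $\varrho=2^{-1/(1-2\alpha)}<1/2$. Constants in this proof depend on $\alpha$.

Fix $\xi$ and $K$. For $y$ in the Cantor set, consider the model $\theta=y-2t$. Let $n$ be least with $\varrho^{n-1}\le K^{-1/2}$, and obtain $y'$ by flipping the $n$th digit of $y$. Then $|y-y'|\le1/(4\sqrt K)$, so the divergence between the two models is at most $1/2$.

One Cantor interval of level $n+1$ lies between $y$ and $y'$, at distance at least $(1-2\varrho)\varrho^n/4$ from both. The two models have opposite optimal actions on it. Lemma D.1 therefore applies with $\Delta=c\,2^{-n}\varrho^n\ge cK^{\alpha-1}$.

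Flipping a digit preserves $\kappa$. So the regret is at least $cK^\alpha$ for a set of $y$ of measure at least $1/2$. By the reverse Fatou lemma, for each $\xi$ the regret exponent is at least $\alpha$ for a set of $y$ of measure at least $1/2$.

Now change variables from $\xi_{2,1}$ to $\theta$. By Fubini's theorem, for some $\theta$ the exponent is at least $\alpha$ on a set of positive $\kappa\times\mathrm{Leb}^5$ measure, in the coordinates given by $y$ and the five other offsets. These coordinates are an invertible affine function of $\xi$. The product measure gives mass $O(r^{6-2\alpha})$ to balls of radius $r$. By the mass distribution principle, the set has dimension at least $6-2\alpha=HA-2\alpha$. ∎

*Proof of Theorem 3.5.* We build an MDP whose optimal policy measures an offset to very high precision, and then meets a near-tie placed at the measured value.

Fix an integer $L\ge2$, and let $q$ be a large power of two. Split the first $n=\sum_{l=0}^Ln_l$ steps into consecutive blocks of sizes $n_l=q^{L-l}$. The last block is $\{n\}$. Put
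$$H=n+1,\qquad\sigma=\frac1{8n},\qquad p=2^{-q},\qquad p'=8^{-n},\qquad y_j=\xi_{j,1}-\xi_{j,0}.$$

**Queries.** The MDP contains a binary tree with inner nodes at steps $1,\dots,n-1$ and leaves at step $n$. An inner node at step $j$ carries a threshold $|b|\le1/4$ and a vector $v\in\{0,\pm1\}^H$ supported on steps $j+1,\dots,n$. At this node, action 1 pays $1/4$ and action 0 pays $1/4+b$.

Action $a$ leads to the corresponding child with probability $p$, or with probability $p'$ if $j=n-1$. Otherwise it leads to its own deterministic chain of states. At step $i$ of that chain, one action pays $1/2$ and the other pays 0. The paying action is 1 exactly when $v_i=2a-1$.

The advantage of action 1 at the node is then within $2pH$ of $y_j+\langle v,y\rangle-b$.

**Choice of queries.** We maintain estimates $\hat y_j\in[-\sigma,\sigma]$, determined by the path from the root and equal to zero on block 0. For $l<L$, divide block $l$ into $n_{l+1}$ groups of $q$ steps. Group $i$ takes as $v$ the $i$th row of a Hadamard matrix on block $l+1$. It bisects $[-1/8,1/8]$ in search of $\langle v,y\rangle$. At step $j$ it sets $b$ to $\hat y_j$ plus the current midpoint, and action 1 selects the upper half.

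Along an optimal path, the group finds $\langle v,y\rangle$ to within $\max_j|y_j-\hat y_j|+3pH$, where $j$ ranges over the group. We invert the Hadamard matrix and clip to $[-\sigma,\sigma]$ to get the estimates on block $l+1$. The Euclidean errors $e_l$ on the blocks satisfy
$$e_0\le1,\qquad e_{l+1}\le e_l/\sqrt{n_{l+1}}+3pH.$$
For large $q$, it follows that $|y_n-\hat y_n|\le\omega:=2q^{-L(L-1)/4}$ on an optimal path.

**The two models.** At a leaf, action 0 pays $1/4+\hat y_n$ and leads to a final state with reward 0. Action 1 pays 0 and leads to a final state with reward $1/2$ with probability $1/2\pm4\omega$, and otherwise to the one with reward 0. This sign is the only unknown. At the optimal leaf, the advantage of action 1 is at least $\omega$ in the plus model and at most $-\omega$ in the minus model.

There are fewer than $2^{n-1}$ inner nodes, and the advantage at each has density at most $1/\sigma$. So, with probability at least $1/2$ over $\xi$, all of these advantages have absolute value at least $\sigma2^{-n-1}$ in the minus model. They differ by at most $2p'$ between the models. For large $q$, both models then have the same optimal path, and every wrong action at an inner node has gap at least $p'$. Fix such a $\xi$.

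Every policy reaches its leaf with probability $\bar p=p^{n-2}p'$. A policy that leaves the optimal path loses at least $\bar p$ in both models. Hence a policy that plays 1 at its leaf loses at least $\bar p\omega$ in the minus model, and one that plays 0 loses at least $\bar p\omega$ in the plus model.

Only episodes of the first kind contribute to the divergence, each by at most $C\bar p\omega^2$. So the divergence is at most $C\omega R_-$. For $K=\lceil1/(\bar p\omega^2)\rceil$, Lemma D.1 gives $R_-+R_+\ge c/\omega$.

Since $H\le3q^L$, one of the two models has smoothed regret at least $c(H/3)^{(L-1)/4}$. Meanwhile $1/\sigma=O(H)$ and $\log K=O(H^2)$. As $L$ is arbitrary, no polynomial bound holds. ∎
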